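\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Linear constraints and Borel costs]{On the Monge-Kantorovich problem with linear constraints and Borel costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zaev proved Kantorovich duality for transport plans annihilating a subspace $W$, when the cost and the elements of $W$ are continuous. We determine how far this theorem extends to Borel costs with an integrable majorant. We compute the dual value, characterize the costs for which duality holds with all continuous constraints, and characterize the continuous constraints for which it holds with all costs. We then treat invariance under a countable or a compact metrizable group, with bounded Borel multipliers. Duality holds for all actions and all costs if and only if the group has a finite Kazhdan set; for countable groups this is property (T). In that case every bounded Borel cost has a bounded dual solution.
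\end{abstract}

\maketitle

\section*{Introduction}

Let $\mu_1,\dots,\mu_n$ be probability measures on Polish spaces $X_1,\dots,X_n$, and let $W$ be a linear space of functions on the product. Write $\Pi_W$ for the set of transport plans which annihilate $W$. The subject of this paper is the equality
$$
\inf_{\pi\in\Pi_W}\int c\,d\pi=\sup\Big\{\sum_{i=1}^n\int f_i\,d\mu_i:\ \sum_{i=1}^n f_i+\omega\le c,\ \omega\in W\Big\}.
$$
Zaev \cite[Theorem 2.1]{Z} proved it when $c$ and all elements of $W$ are continuous and have integrable majorants. For $W=\{0\}$ continuity is superfluous: by Kellerer's theorem \cite{Kel} the equality holds for every bounded Borel cost, and the supremum is attained.

With constraints this is no longer so. For the martingale constraint a Borel cost can produce a gap, and one has to relax the dual problem \cite{BNT}, \cite{DM}. For general constraints, an abstract duality in Banach lattices and their biduals is given in \cite{ES}, and a version for ergodic optimization with continuous data in \cite{GM}. Dual attainment for finitely many constraints is studied in \cite{U}. The monotonicity principle is known for Borel costs \cite{BG}, by a proof which avoids the constrained dual problem. We ask when the equality above is true, as it stands, for Borel costs.

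The \textbf{first section} introduces the function spaces. In \textbf{section 2} we show that, for all continuous constraints at once, the dual value of a Borel cost $c$ is the primal value of a single function $c_*\le c$. It follows that the equality holds for all such $W$ exactly when $c$ is virtually lower semicontinuous. The construction of $c_*$ adapts the rectification of Beiglb\"ock and Pratelli \cite{BP}, who treated two marginals without constraints. In \textbf{section 3} we fix $W$ instead, and give a necessary and sufficient condition for the equality to hold with all Borel costs.

Our principal result is in \textbf{section 4}. It concerns invariance under a group $G$, where $W$ is spanned by the differences $h\circ g-h$. Continuous costs for this problem were considered in \cite{Z} and \cite{KZ}, and invariant costs in \cite{Mo} and \cite{Or}. For general Borel costs the multipliers $h$ must be allowed to be Borel. The answer then depends on the representation theory of $G$:
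\begin{quote}
\emph{For a countable or a compact metrizable group, duality holds for all actions and all bounded Borel costs if and only if the group has a finite Kazhdan set. If it has one, the dual problem is solvable in bounded functions.}
\end{quote}
Thus Kellerer's theorem extends in full to $SL_3(\Z)$ and $SO(3)$. It fails for $\Z$, for free groups, for the group of finite permutations and for the circle.

The proof rests on the following fact, established in the \textbf{Appendix}. For a group as above with a finite Kazhdan set, a bounded Borel function annihilated by all invariant probability measures equals, at every point, a finite sum of bounded Borel differences $h\circ g-h$. Representations of this kind in $L^p$ are classical, see \cite{Ros}. The closest result for Borel functions is Slutsky's solution of the Borel Ruziewicz problem \cite{Sl}. Its main step is a criterion for invariant finitely additive measures to vanish on the null sets of one reference measure. A transport problem has in general no such measure, since the ergodic plans may form a continuum of mutually singular measures. We have to treat them simultaneously, and we need an exact representation with a uniform bound. For rotations of a sphere our statement gives back Slutsky's uniqueness theorem, which we do not claim as new.

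\section{Formulation of the problem}

Put $X=X_1\times\dots\times X_n$. The set $\Pi$ of Borel probability measures on $X$ with marginals $\mu_i$ is convex, and it is compact and metrizable in the weak topology. We write $\nu(h)=\int h\,d\nu$, and $\|\nu\|$ for the total variation norm. The space of bounded Borel functions on $Y$ is $B_b(Y)$, and $\|h\|_\infty$ is the supremum of $|h|$. Relations between functions hold at every point unless we say otherwise.

Let $F$ consist of the sums $f=\sum_i f_i(x_i)$, where $f_i:X_i\to\R$ is Borel and $\mu_i$-integrable, and put $\mu(f)=\sum_i\mu_i(f_i)$. Define
$$
B_L=\{h:X\to\R\text{ Borel}:\ |h|\le f\text{ for some }f\in F\},\qquad
\|h\|_L=\sup_{\pi\in\Pi}\pi(|h|).
$$
If $|h|\le f$, then the truncations $h^{(k)}=\max\{-k,\min\{h,k\}\}$ satisfy
\begin{equation}\label{trunc}
|h-h^{(k)}|\le r_k:=\sum_{i=1}^n\Big(f_i-\frac kn\Big)_+\in F,\qquad \mu(r_k)\to0.
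\end{equation}
Let $V_L$ be the closure of $C_b(X)$ in $B_L$ for the seminorm $\|\cdot\|_L$. By \eqref{trunc} it contains all continuous elements of $B_L$, in particular the space $C_L(\mu)$ of \cite{Z}.

\begin{problem}
For a subspace $W\subset B_L$ and $c\in B_L$ put $\Pi_W=\{\pi\in\Pi:\pi|_W=0\}$ and
$$
P_W(c)=\inf_{\pi\in\Pi_W}\pi(c),\qquad
D_W(c)=\sup\{\mu(f):\ f\in F,\ \omega\in W,\ f+\omega\le c\}.
$$
Decide when $P_W(c)=D_W(c)$.
\end{problem}

An infimum or a minimum over the empty set is $+\infty$. Integration gives $D_W\le P_W$. The next notion is a one-sided form of the virtual continuity of Vershik, Zatitskiy and Petrov \cite{VZP}.

\begin{definition}
A Borel function on $X$ is \emph{virtually lower semicontinuous} if for every $\varepsilon>0$ there are compact sets $K_i\subset X_i$ with $\mu_i(K_i)>1-\varepsilon$ such that its restriction to $K_1\times\dots\times K_n$ is lower semicontinuous.
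\end{definition}

\begin{lemma}\label{basic}
Some sequence in $C_b(X)$ is dense in $V_L$. The functional $\pi\mapsto\pi(h)$ on $\Pi$ is continuous if $h\in V_L$, and lower semicontinuous if $h\in B_L$ is virtually lower semicontinuous.
\end{lemma}

\begin{proof}
Choose compact sets $K^l\subset X$ with $\sup_{\Pi}\pi(X\setminus K^l)\to0$. For all integers $l,N$ the ball of radius $N$ in $C_b(X)$ has a countable subset which is dense for uniform convergence on $K^l$. The union of these subsets is dense in $V_L$.

Convergence in $\|\cdot\|_L$ implies uniform convergence of the functionals on $\Pi$. This proves the continuity, and by \eqref{trunc} it reduces the last claim to bounded $h$. Take $K_i$ as in the definition and replace $h$ by $\|h\|_\infty$ outside $\prod K_i$. The new function is bounded, lower semicontinuous on $X$, and within $2n\varepsilon\|h\|_\infty$ of $h$ in $\|\cdot\|_L$.
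\end{proof}

\section{Kantorovich duality}

\begin{theorem}\label{costs}
For every $c\in B_L$ there is a virtually lower semicontinuous $c_*\in B_L$, $c_*\le c$, such that
\begin{equation}\label{value}
D_W(c)=\min_{\pi\in\Pi_W}\pi(c_*)\quad\text{for every subspace }W\subset V_L.
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $c$ is virtually lower semicontinuous;
\item[(ii)] $P_W(c)=D_W(c)$ for every subspace $W\subset V_L$;
\item[(iii)] $P_W(c)=D_W(c)$ for every subspace $W\subset C_b(X)$.
\end{enumerate}
\end{theorem}

We use two known results. The first is Kellerer's theorem \cite[Corollary 2.16 and Theorem 2.21]{Kel}. Write $I(h)=\inf_{\pi\in\Pi}\pi(h)$.

\begin{theorem}\label{kellerer}
For every $h\in B_b(X)$ there are $f_i\in B_b(X_i)$ such that $f=\sum_i f_i\le h$ and $\mu(f)=I(h)$.
\end{theorem}

For $h\in B_L$ apply this to $h^{(k)}$ and subtract the function $r_k$ of \eqref{trunc}. We get $I(h)=\sup\{\mu(f):f\in F,\ f\le h\}$. Therefore
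\begin{equation}\label{dual}
D_W(c)=\sup_{\omega\in W}I(c-\omega)\qquad(c\in B_L,\ W\subset B_L).
\end{equation}
In particular $D_W(c)\le D_W(c')+\|c-c'\|_L$, and the same is true for $P_W$. So for a fixed $W$, duality for all bounded Borel costs implies duality on $B_L$.

The second result is the minimax theorem \cite[Theorem 2.4.1]{AH}.

\begin{theorem}\label{minimax}
Let $Q$ be a compact convex set in a Hausdorff topological vector space and let $Q'$ be a convex set. If $H:Q\times Q'\to\R$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min_Q\sup_{Q'}H=\sup_{Q'}\min_QH$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{costs}]
Let $h\in B_L$ be virtually lower semicontinuous and $W\subset V_L$. By Lemma \ref{basic} the minimax argument of \cite{Z} applies to \eqref{dual}:
\begin{equation}\label{lsc}
D_W(h)=\min_{\pi\in\Pi}\sup_{\omega\in W}\pi(h-\omega)=\min_{\pi\in\Pi_W}\pi(h).
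\end{equation}
This proves that (i) implies (ii), and (ii) contains (iii).

Now let $c\in B_L$, and let $(u_j)\subset C_b(X)$ be dense in $V_L$. Choose $f^{j,k}\in F$ with $f^{j,k}\le c-u_j$ and $\mu(f^{j,k})>I(c-u_j)-1/k$, and put
$$
c_*=\sup_{j,k}\,(u_j+f^{j,k}).
$$
Since $u_1+f^{1,1}\le c_*\le c$, we have $c_*\in B_L$. By Lusin's theorem the countably many functions $f_i^{j,k}$ are simultaneously continuous on compact sets of measure arbitrarily close to one. Hence $c_*$ is virtually lower semicontinuous. From $f^{j,k}\le c_*-u_j\le c-u_j$ we get $I(c_*-u_j)=I(c-u_j)$. By density $I(c_*-\omega)=I(c-\omega)$ for all $\omega\in V_L$. Thus $D_W(c)=D_W(c_*)$, and \eqref{value} follows from \eqref{lsc}.

Assume (iii). For $\pi\in\Pi$ take $W=\{u\in C_b(X):\pi(u)=0\}$. Then $\Pi_W=\{\pi\}$, so $\pi(c)=\pi(c_*)$. Hence $B=\{c_*<c\}$ is null for every plan. Theorem \ref{kellerer}, applied to $-\one_B$, gives bounded $g_i$ with $\one_B\le\sum g_i$ and $\sum\mu_i(g_i)=0$. As $\sum\inf g_i\ge0$, we must have $\sum\inf g_i=0$ and $g_i=\inf g_i$ almost everywhere. So $c=c_*$ on a product of sets of full measure. Choosing the compact sets inside them, we obtain (i).
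\end{proof}

\begin{remark}
If $c$ and $W$ lie in $C_L(\mu)$, the potentials for $c-\omega$ can be taken continuous by the classical duality theorem \cite[Theorem 2.2]{Z}. So Theorem \ref{costs} contains \cite[Theorem 2.1]{Z}, and it identifies the largest class of costs in $B_L$ for which duality holds with arbitrary continuous constraints.
\end{remark}

\section{Stable constraints}

We now fix $W$ and let the cost vary.

\begin{definition}
A subspace $W\subset V_L$ is \emph{stable} if every sequence $(\pi_k)\subset\Pi$ converging weakly to an element of $\Pi_W$ satisfies
$$
\inf\{\|\alpha-\gamma\|:\ \alpha\in\operatorname{conv}\{\pi_1,\pi_2,\dots\},\ \gamma\in\Pi_W\}=0.
$$
\end{definition}

\begin{theorem}\label{stable}
Let $W\subset V_L$ be a subspace. Then $P_W(c)=D_W(c)$ for all $c\in B_L$ if and only if $W$ is stable.
\end{theorem}

\begin{proof}
If $\Pi_W$ is empty, both statements are true by \eqref{value}. Assume it is not.

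Let $W$ be stable. It suffices to consider bounded $c$. Let $J$ be the lower semicontinuous envelope of $\pi\mapsto\pi(c)$ on $\Pi$. It is bounded and convex. For $\omega\in W$ the functional $\pi(\omega)$ is continuous, so $\min_\Pi(J(\pi)-\pi(\omega))=I(c-\omega)$. Theorem \ref{minimax} and \eqref{dual} give $D_W(c)=\min_{\Pi_W}J$. Hence for $\varepsilon>0$ there are plans $\pi_k$ converging to an element of $\Pi_W$, with $\pi_k(c)\le D_W(c)+\varepsilon$ for all $k$. This bound passes to convex combinations, and stability yields $P_W(c)\le D_W(c)+\varepsilon$.

Conversely, let $(\pi_k)$ violate the definition, and put $\lambda=\sum_k2^{-k}\pi_k$. Let $A\subset L^1(\lambda)$ be the convex hull of the densities of the $\pi_k$, and let
$$
E=\{\varphi\in L^1(\lambda):\ \varphi\lambda\le\gamma\text{ for some }\gamma\in\Pi_W\}.
$$
If $\psi\in A$ and $\varphi\lambda\le\gamma\in\Pi_W$, then
$$
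\|\psi\lambda-\gamma\|=2\|(\psi\lambda-\gamma)_+\|\le2\|\psi-\varphi\|_{L^1(\lambda)}.
$$
So the convex sets $A$ and $E$ are at positive distance. By the Hahn-Banach theorem there is $u\in B_b(X)$ with
$$
a:=\sup_{\varphi\in E}\lambda(u\varphi)<\inf_k\pi_k(u)=:b.
$$
Since $E$ contains all nonpositive integrable functions, $u\ge0$ almost everywhere. We may thus assume $0\le u\le1$.

The function $u$ is determined only $\lambda$-almost everywhere, and we need a version which is also controlled on the singular parts of admissible plans. We find it as in Rainwater's lemma \cite{Rain}. Let $U$ be the set of continuous functions $X\to[0,1]$. Write $\gamma\in\Pi_W$ as $\varphi\lambda+\gamma'$, with $\gamma'\geq 0$ concentrated on a $\lambda$-null Borel set $Z$. Approximating $u\one_{X\setminus Z}$ in $L^1(\gamma+\lambda)$ by elements of $U$, we get for every $j$
$$
\inf_{v\in U}\big(\gamma(v)+2^j\lambda(|u-v|)\big)\le\lambda(u\varphi)\le a.
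$$
The set $\Pi_W$ is compact and convex. So Theorem \ref{minimax} gives $v_j\in U$ with
$$
\sup_{\gamma\in\Pi_W}\gamma(v_j)+2^j\lambda(|u-v_j|)\le a+2^{-j}.
$$
Then $v=\liminf_jv_j$ equals $u$ $\lambda$-almost everywhere, and by Fatou's lemma $\gamma(v)\le a$ for all $\gamma\in\Pi_W$. Put $c=-v$, so that $P_W(c)\ge-a$. On the other hand $\pi_k(c)\le-b$, and $\pi_k(\omega)\to0$ for each $\omega\in W$. By \eqref{dual}, $D_W(c)\le-b<-a$.
\end{proof}

\begin{example}
Let $W$ be spanned by $\omega_1,\dots,\omega_m\in V_L$, and let $\Lambda\pi=(\pi(\omega_j))_j\in\R^m$. If $0$ is in the relative interior of $\Lambda(\Pi)$, then $W$ is stable. Indeed, suppose $\Lambda\pi_k\to0$ and $0<t<1$. For large $k$ some plan $\pi'$ satisfies $t\Lambda\pi'=-(1-t)\Lambda\pi_k$. The plan $(1-t)\pi_k+t\pi'$ is admissible and is within $2t$ of $\pi_k$.
\end{example}

\begin{example}\label{two}
Let $X_1=X_2=\T=\R/\Z$ with Lebesgue measure, let $g(x_1,x_2)=(x_1+\frac12,x_2)$, and let $W=\{h\circ g-h:h\in C_b(X)\}$. The plans $\pi_k$ carried by the graphs $x_2=(2k+1)x_1$ converge to the product measure, which is $g$-invariant. If $B$ is the union of these graphs, then $B\cap gB$ is countable. So every invariant plan gives $B$ measure at most $\frac12$, while $\pi_k(B)=1$. Hence $W$ is not stable.
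\end{example}

\section{Invariant Monge-Kantorovich problem}

Let $G$ be a locally compact second countable group. A \emph{$G$-space} is a Polish space with a jointly continuous action of $G$, and $g\nu$ is the image of a measure $\nu$ under $g$. Suppose that the $X_i$ are $G$-spaces, the $\mu_i$ are invariant, and $G$ acts diagonally on $X$. By Example \ref{two}, continuous multipliers are insufficient even for a group with two elements. We therefore take
$$
W_G=\operatorname{span}\{h\circ g-h:\ g\in G,\ h\in B_b(X)\},
$$
and write $\Pi_G$, $P_G$, $D_G$ for the corresponding objects. The set $\Pi_G$ consists of the invariant plans, so the primal problem is that of \cite[Section 5]{Z}.

\begin{definition}
A finite nonempty set $S\subset G$ is a \emph{Kazhdan set} if there is $\kappa>0$ such that
\begin{equation}\label{kazhdan}
\kappa\|\xi-\xi_0\|\le\max_{s\in S}\|\rho(s)\xi-\xi\|
\end{equation}
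for every continuous unitary representation $\rho$ of $G$ and every vector $\xi$. Here $\xi_0$ is the projection of $\xi$ on the invariant vectors. We always assume, as we may, that $S$ is symmetric and contains the identity, and that $\kappa\le1$.
\end{definition}

A countable discrete group has such a set exactly when it has property (T) \cite{BHV}. The groups $SO(d)$, $d\ge3$, have one by the work of Margulis, Sullivan and Drinfeld, see \cite{Sh}. The circle has none, by Dirichlet's approximation theorem.

We say that $G$ has \emph{small invariant neighbourhoods} if the identity has a base of conjugation-invariant neighbourhoods. All discrete, compact and abelian groups have this property.

\subsection{Kantorovich duality for Borel costs}

\begin{theorem}\label{main}
Let $G$ be a locally compact second countable group with small invariant neighbourhoods. The following are equivalent.
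\begin{enumerate}
\item[(i)] $G$ has a finite Kazhdan set.
\item[(ii)] There are a finite set $S\subset G$ and a constant $C$ with the following property. For all $n$, all $G$-spaces $X_i$ with invariant measures $\mu_i$ and all $c\in B_b(X)$, there are $f_i\in B_b(X_i)$ and $h_s\in B_b(X)$ with $\|h_s\|_\infty\le C\|c\|_\infty$ and
$$
\sum_{i=1}^nf_i+\sum_{s\in S}(h_s\circ s-h_s)\le c,\qquad\sum_{i=1}^n\mu_i(f_i)=P_G(c).
$$
\item[(iii)] $P_G(c)=D_G(c)$ for all $n$, all $G$-spaces $X_i$ with invariant measures $\mu_i$ and all $c\in B_L$.
\end{enumerate}
If these conditions fail, there is a gap already for $n=2$ and a bounded cost.
\end{theorem}

The main ingredient is the next theorem, which is proved in the Appendix.

\begin{theorem}\label{cob}
Let $G$ be as in Theorem \ref{main}, with a finite Kazhdan set $S$. There is $C_0$, depending only on $|S|$ and $\kappa$, with the following property. If $Y$ is a $G$-space and $d\in B_b(Y)$ satisfies $\nu(d)=0$ for every invariant probability measure $\nu$, then
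$$
d=\sum_{s\in S}(h_s\circ s-h_s)\quad\text{everywhere on }Y
$$
for some $h_s\in B_b(Y)$ with $\|h_s\|_\infty\le C_0\|d\|_\infty$.
\end{theorem}

We also need the following classical facts. Parts (a) and (b) are due to Varadarajan \cite{Var}. Part (c) is the Gaussian construction \cite[Appendix A.7]{BHV}, realized on a $G$-space by \cite{Mac} and (a).

\begin{theorem}\label{classical}
Let $G$ be locally compact and second countable.
\begin{enumerate}
\item[(a)] Every $G$-space is equivariantly Borel isomorphic to an invariant Borel subset of a compact $G$-space.
\item[(b)] If a $G$-space has an invariant probability measure, there is an invariant Borel map $y\mapsto e_y$ into the ergodic invariant probability measures such that $e(\{y:e_y=e\})=1$ for each ergodic $e$, and $\nu=\int e_y\,d\nu(y)$ for each invariant probability measure $\nu$.
\item[(c)] For a continuous orthogonal representation of $G$ on a separable real Hilbert space $H$ there are a $G$-space $Y$, an invariant probability measure $\lambda$ and an equivariant linear isometry $\xi\mapsto\hat\xi$ of $H$ into $L^2(\lambda)$ whose values are centred Gaussian variables.
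\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{(i) implies (ii).} We first pass to an averaged cost, in the spirit of \cite[Section 5]{Z} and \cite{Z2}. Let $e_x$ and $e^i_{x_i}$ be the maps of Theorem \ref{classical}(b) for $X$ and $X_i$. The marginals of an ergodic measure are ergodic. So the Borel set
$$
X^0=\{x:\ (\operatorname{Pr}_i)_\#e_x=e^i_{x_i}\text{ for all }i\}
$$
has full measure for every ergodic measure, and hence for every invariant one. Put $p_x=e_x$ on $X^0$ and $p_x=\bigotimes_ie^i_{x_i}$ elsewhere, and let $\bar c(x)=p_x(c)$.

Every invariant probability measure $\nu$ on $X$ equals $\int p_x\,d\nu$, so $\nu(c-\bar c)=0$. For any $\pi\in\Pi$ the measure $\bar\pi=\int p_x\,d\pi$ is invariant and has marginals $\int e^i_{x_i}\,d\mu_i=\mu_i$, and $\pi(\bar c)=\bar\pi(c)$. These two observations give $I(\bar c)=P_G(c)$.

Theorem \ref{kellerer} provides bounded potentials with $f\le\bar c$ and $\mu(f)=P_G(c)$. Theorem \ref{cob} gives $c-\bar c=\sum_s(h_s\circ s-h_s)$ with $\|h_s\|_\infty\le2C_0\|c\|_\infty$. Adding the two relations proves (ii).

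\emph{(ii) implies (iii).} This follows from the remark after \eqref{dual}.

\emph{(iii) implies (i).} Suppose that $G$ has no finite Kazhdan set. We construct a gap from almost invariant Gaussian half-spaces, a device of Connes and Weiss \cite{CW}.

Consider all functions $g\mapsto\operatorname{Re}\langle\rho(g)\xi,\xi\rangle$, where $\xi$ is a unit vector in a continuous unitary representation without nonzero invariant vectors. They form a subset of $C(G)$, which is separable and metrizable for locally uniform convergence. Take a dense sequence in this subset, and regard the direct sum of the corresponding cyclic representations as a real representation $\rho$. It acts on a separable space $H$ and has no nonzero invariant vectors. Since \eqref{kazhdan} fails for all $S$ and $\kappa$, the unit cyclic vectors $\xi_k$ satisfy
\begin{equation}\label{almost}
\sup_k\min_{s\in S}\langle\rho(s)\xi_k,\xi_k\rangle=1\quad\text{for every finite nonempty }S\subset G.
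\end{equation}

Take $(Y,\lambda)$ from Theorem \ref{classical}(c), and let $\sigma_k:Y\to\{-1,1\}$ be a Borel version of the sign of $\hat\xi_k$. Let $b_k$ be $\sigma_k$ minus its projection on the invariant vectors of $L^2(\lambda)$. That projection lies in the closed convex hull of the orbit of $\sigma_k$, so we can take $b_k$ Borel with $|b_k|\le2$. The image of $H$ is orthogonal to the invariant vectors. Hence
$$
\lambda(\sigma_kb_k)=\lambda(b_k^2)\ge\lambda(b_k\hat\xi_k)^2=\lambda(|\hat\xi_k|)^2>\tfrac12.
$$

Let $X_1=Y\times\T$ and $X_2=\T\times\{-1,1\}$, with $G$ acting on the factor $Y$ only. Let $\mu_1$ be the product of $\lambda$ and Lebesgue measure, and let $\mu_2$ be uniform. Fix distinct points $t_k\in\T$ and define
$$
c\big((y,t),(t',\sigma)\big)=-\sum_k\one_{\{t'=t+t_k\}}\,\sigma\,b_k(y).
$$
At each point at most one term is nonzero, so $|c|\le2$. For $\pi\in\Pi_G$ the functional
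$$
u\mapsto\int\one_{\{t'=t+t_k\}}\,\sigma\,u(y)\,d\pi
$$
on $L^2(\lambda)$ is bounded and invariant. It is thus given by an invariant vector and vanishes on $b_k$. Therefore $P_G(c)=0$.

Let $\pi_k$ be the image of $\mu_1$ under $(y,t)\mapsto((y,t),(t+t_k,\sigma_k(y)))$. As $\sigma_k$ is a fair sign, $\pi_k\in\Pi$. Moreover
$$
\pi_k(c)<-\tfrac12,\qquad\|g\pi_k-\pi_k\|\le2\lambda(\{\sigma_k\circ g\ne\sigma_k\}).
$$
The last probability depends only on the correlation $\langle\rho(g)\xi_k,\xi_k\rangle$, and tends to $0$ as the correlation tends to $1$. Each $\omega\in W_G$ involves finitely many group elements, so $\inf_k|\pi_k(\omega)|=0$ by \eqref{almost}. Now \eqref{dual} gives $D_G(c)\le-\frac12$.
\end{proof}

Integrating the inequality in (ii), we get a condition for optimality which is both necessary and sufficient.

\begin{corollary}
Under the conditions of Theorem \ref{main}(ii), an invariant plan is optimal if and only if it is concentrated on the set where $\sum_if_i+\sum_s(h_s\circ s-h_s)=c$.
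\end{corollary}

\begin{remark}
The gap constructed above remains if the dual inequality is required only almost everywhere for each admissible plan, as in the quasi-sure formulation of \cite{BNT}. Indeed, replacing $\sigma_k(y)$ by an independent fair sign turns $\pi_k$ into an invariant plan $\pi_k'$ with $\pi_k\le2\pi_k'$.
\end{remark}

\begin{remark}
Small invariant neighbourhoods are used only in Lemma \ref{cont}. So a finite Kazhdan set is necessary for every locally compact second countable group. We have not proved that it is sufficient in this generality.
\end{remark}

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\noindent\textbf{Proof of Theorem \ref{cob}.}

By Theorem \ref{classical}(a) we may regard $Y$ as an invariant Borel subset of a compact $G$-space $K$. Adding an isolated fixed point, we may assume that $K$ has an invariant probability measure. Extend $d$ by zero. The hypothesis is preserved, and a solution on $K$ restricts to a solution on $Y$. So it is enough to work on $K$.

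A \emph{field} is a family $h=(h_s)_{s\in S}$ in $B_b(K)$. Put
$$
\|h\|_\infty=\max_s\|h_s\|_\infty,\qquad\partial h=\sum_{s\in S}(h_s\circ s-h_s).
$$
Let $\Gamma$ be the countable group generated by $S$. Let $\EE$ be the set of ergodic measures, that is, $G$-invariant probability measures whose $L^2$-space has only constant invariant vectors. Put $M(u)=\sup_{e\in\EE}e(u)$. The ergodic measures are the extreme invariant ones. So $\nu(u)\le M(u)$ for every continuous $u$ and every invariant probability measure $\nu$.

All constants below depend only on $|S|$, $\kappa$ and the indicated parameters. We begin with continuous functions, using the standard passage from almost invariant measures to almost invariant vectors.

\begin{lemma}\label{cont}
For every continuous $u:K\to[0,1]$ there is a field $h$ with $\|h\|_\infty\le8\kappa^{-2}$ and $u\le M(u)+\frac14+\partial h$.
\end{lemma}

\begin{proof}
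Let $\nu$ belong to the set $\PP(K)$ of all probability measures, and put $\delta=\sum_s\|s\nu-\nu\|$. Let $\chi$ be a left Haar measure, let $V$ be a compact conjugation-invariant neighbourhood of the identity, and put
$$
\nu_V=\frac1{\chi(V)}\int_Vg\nu\,d\chi(g).
$$
A conjugation multiplies $\chi$ by a constant and preserves $V$, so it preserves $\chi|_V$. Thus $s\nu_V=(s\nu)_V$, and $\|s\nu_V-\nu_V\|\le\delta$ for $s\in S$. Also $\|g\nu_V-\nu_V\|\le\chi(gV\triangle V)/\chi(V)$, which tends to $0$ as $g$ tends to the identity.

Let $\lambda=\int g\nu\,dp(g)$, where $p$ is a probability measure equivalent to $\chi$. Then $\lambda$ is quasi-invariant and $\nu_V\ll\lambda$. The unitary representation
$$
\rho(g)\eta=(\eta\circ g^{-1})\Big(\frac{d(g\lambda)}{d\lambda}\Big)^{1/2}
$$
on $L^2(\lambda)$ satisfies $|\rho(g)\eta|^2\lambda=g(|\eta|^2\lambda)$. For the unit vector $\xi=(d\nu_V/d\lambda)^{1/2}$ we have $\|\rho(g)\xi-\xi\|^2\le\|g\nu_V-\nu_V\|$. So $\rho$ is continuous on the closed span of the orbit of $\xi$. Applying \eqref{kazhdan} there gives $t:=\|\xi-\xi_0\|\le\sqrt\delta/\kappa$.

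If $t<1$, put $\eta=\xi_0/\|\xi_0\|$. Then $|\eta|^2\lambda$ is an invariant probability measure and $\langle\xi,\eta\rangle=\sqrt{1-t^2}$, so
$$
\big\|\nu_V-|\eta|^2\lambda\big\|\le\|\xi-\eta\|\,\|\xi+\eta\|=2t.
$$
Hence $\nu_V(u)\le M(u)+2t$, and this is trivially true for $t=1$ as well. Letting $V$ shrink to the identity, we obtain
$$
\nu(u)\le M(u)+\frac{2\sqrt\delta}{\kappa}\le M(u)+\frac18+\frac{8\delta}{\kappa^2}.
$$
The last term is the supremum of $\nu(\partial h)$ over continuous fields with $\|h\|_\infty\le8\kappa^{-2}$. By Theorem \ref{minimax} one such field satisfies $\nu(\partial h-u)\ge-M(u)-\frac14$ for all $\nu\in\PP(K)$. It remains to take Dirac measures.
\end{proof}

Fields of the same size cannot be summed over countably many functions. The next lemma glues them by slowly varying weights. It plays the part which the criterion of \cite{Sl} plays for one reference measure, and we shall apply it twice.

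\begin{lemma}\label{glue}
Let $\mathcal A\subset B_b(K)$ be a $\Gamma$-invariant vector lattice containing the constants. Suppose that for each $v\in\mathcal A$ with $0\le v\le1$ there is a field $h$ with $\|h\|_\infty\le N$ and $v\le M(v)+\frac14+\partial h$. Then for every $\varepsilon>0$ there are positive numbers $\delta_j\downarrow0$, depending only on $\varepsilon$, $N$ and $|S|$, with the following property. If $v_j\in\mathcal A$, $v_j\ge0$ and $M(v_j)\le\delta_j$ for $j\ge1$, then
$$
\min\Big\{1,\sum_jv_j\Big\}\le\varepsilon+\partial h
$$
for some field with $\|h\|_\infty\le2N$.
\end{lemma}

\begin{proof}
Choose increasing positive integers $R_j$ such that $\theta=\sum_j1/R_j$ satisfies $4N|S|\theta\le\varepsilon/2$. Put
$$
t_j=\varepsilon2^{-j-1},\qquad\delta_j=\tfrac14t_j|S|^{-R_j},\qquad A_j=\{v_j\ge t_j\}.
$$
The function $v_j'=\min\{1,\ t_j^{-1}\sum_{g\in S^{R_j}}v_j\circ g\}$ belongs to $\mathcal A$, equals $1$ on $S^{R_j}A_j$, and has $M(v_j')\le\frac14$. Doubling the field given by the hypothesis, we get $h^j$ with
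$$
\|h^j\|_\infty\le2N,\qquad\partial h^j\ge1\ \text{ on }S^{R_j}A_j.
$$

Let $r_j(y)=\min\{r\ge0:y\in S^rA_j\}\in[0,\infty]$, and define Borel functions
$$
\varphi_j=(1-r_j/R_j)_+,\qquad w_j=\varphi_j\prod_{i<j}(1-\varphi_i).
$$
Then $w_j\ge0$ vanishes outside $S^{R_j}A_j$, and $\sum_jw_j\le1$, with equality on $A=\bigcup_jA_j$. Since $S$ is symmetric, $|\varphi_j(sy)-\varphi_j(y)|\le1/R_j$ for $s\in S$.

Take independent random variables $\tau_j$, uniform on $(0,1)$, and let $J(y)$ be the first $j$ with $\tau_j<\varphi_j(y)$, or $\infty$ if there is none. The probability that $J(y)=j$ is $w_j(y)$. The probability that $J(sy)\ne J(y)$ is at most $\theta$. Hence $\sum_j|w_j(sy)-w_j(y)|\le2\theta$.

The field $h_s=\sum_jw_jh^j_s$ has norm at most $2N$, and
\begin{align*}
\partial h(y)&=\sum_jw_j(y)\,\partial h^j(y)+\sum_{s\in S}\sum_j\big(w_j(sy)-w_j(y)\big)h^j_s(sy)\\
&\ge\one_A(y)-4N|S|\theta\ge\one_A(y)-\varepsilon/2.
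\end{align*}
Outside $A$ we have $\sum_jv_j\le\varepsilon/2$, and the lemma follows.
\end{proof}

We next need an ergodic decomposition whose exceptional set is controlled by continuous functions. Define
$$
Tu=u+\frac1{2|S|}\sum_{s\in S}(u\circ s-u),\qquad q=1-\frac{\kappa^2}{4|S|}.
$$

\begin{lemma}\label{erg}
For all $e\in\EE$, all $k$ and all continuous $u:K\to[0,1]$,
\begin{equation}\label{gap}
\|T^ku-e(u)\|_{L^2(e)}\le q^k.
\end{equation}
There are a $\Gamma$-invariant Borel map $y\mapsto e_y$ from $K$ to $\EE$ and continuous functions $a_k\ge0$ with $M(a_k)\le3q^k$ such that:
\begin{enumerate}
\item[(a)] $e(\{y:e_y=e\})=1$ for each $e\in\EE$;
\item[(b)] if $\sum_ka_k(y)<\infty$, then $T^ku(y)\to e_y(u)$ for all $u\in C(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an invariant probability measure $\nu$, the operator $T$ is a self-adjoint positive semidefinite contraction of $L^2(\nu)$, and
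$$
\langle\xi-T\xi,\xi\rangle=\frac1{4|S|}\sum_s\|\xi\circ s-\xi\|^2.
$$
By \eqref{kazhdan} its norm on the orthogonal complement of the invariant vectors is at most $q$. This gives \eqref{gap}.

The set $\EE$ is weakly closed, as in \cite{GW}. Indeed, a weak limit $\nu$ of ergodic measures is invariant and satisfies \eqref{gap}. For an invariant $\xi\in L^2(\nu)$ we then get $\nu(\xi u)=\nu(\xi T^ku)\to\nu(\xi)\nu(u)$ for all continuous $u$, so $\xi$ is constant.

Fix a countable uniformly dense set of continuous functions $K\to[0,1]$. Enumerate as $(u_i,g_i)_{i\ge1}$ all pairs formed by one of them and an element of $\Gamma$. Define continuous maps into $\ell^1$ by
$$
\Phi_k(y)=\big(2^{-i}(T^ku_i)(g_iy)\big)_i,\qquad\Phi(e)=\big(2^{-i}e(u_i)\big)_i.
$$
The map $\Phi$ is a homeomorphism of $\EE$ onto a compact set. By \eqref{gap} and invariance,
\begin{equation}\label{phi}
\int\|\Phi_k(y)-\Phi(e)\|_1\,de(y)\le q^k\qquad(e\in\EE).
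\end{equation}

Let $K_0$ be the Borel set of $y$ for which $\Phi_k(y)$ converges to a point of $\Phi(\EE)$, and denote this point by $\Phi(e_y)$. This convergence means that $(T^ku)(gy)\to e_y(u)$ for all $u\in C(K)$ and $g\in\Gamma$. So $K_0$ and $e_y$ are $\Gamma$-invariant. Outside $K_0$ let $e_y$ be one fixed element of $\EE$. Summing \eqref{phi} over $k$ proves (a). Finally, put
$$
a_k(y)=\|\Phi_{k+1}(y)-\Phi_k(y)\|_1+\operatorname{dist}(\Phi_k(y),\Phi(\EE)).
$$
Then $M(a_k)\le3q^k$ by \eqref{phi}, and $\sum_ka_k(y)<\infty$ implies $y\in K_0$.
\end{proof}

For $u\in B_b(K)$ put $\bar u(y)=e_y(u)$. By (a), $M(u)=\sup_y\bar u(y)$. A \emph{block} is a set $\{y:e_y\in D\}$ with $D\subset\EE$ Borel. The blocks form a $\sigma$-algebra of $\Gamma$-invariant sets, and each $\bar u$ is measurable with respect to it. On a block, $\partial h$ depends only on the values of $h$ on that block. By (a) the same is true of $\bar u$ and $u$. So both operations commute with \emph{patching}, by which we mean defining a function or a field separately on the members of a countable partition into blocks.

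Let $\CC$ be the set of bounded functions obtained by patching continuous functions. It is a $\Gamma$-invariant vector lattice containing the constants.

\begin{lemma}\label{piece}
For every $\varepsilon>0$ there is $N(\varepsilon)$ such that each $u\in\CC$ with $0\le u\le1$ satisfies $u\le\bar u+\varepsilon+\partial h$ for some field with $\|h\|_\infty\le N(\varepsilon)$.
\end{lemma}

\begin{proof}
By patching it suffices to treat continuous $u:K\to[0,1]$. By Lemma \ref{cont}, we can apply Lemma \ref{glue} to $C(K)$ with $N=8\kappa^{-2}$. Let $\delta_j$ be the resulting numbers. Choose $k_1<k_2<\dots$, independently of $u$, with $5q^{k_j}/(1-q)\le\delta_j$. The continuous functions
$$
v_j=\sum_{k_j\le k<k_{j+1}}\big(|T^{k+1}u-T^ku|+a_k\big)
$$
satisfy $M(v_j)\le\delta_j$ by Lemma \ref{erg}. Where $\sum_jv_j$ is finite we have $T^ku\to\bar u$, and so $T^{k_1}u-\bar u\le\sum_jv_j$. Since $T^{k_1}u$ and $\bar u$ take values in $[0,1]$, it follows that everywhere
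$$
T^{k_1}u-\bar u\le\min\Big\{1,\sum_jv_j\Big\}\le\varepsilon+\partial h',\qquad\|h'\|_\infty\le16\kappa^{-2}.
$$
Moreover $u-T^{k_1}u=\partial h''$, where $h''_s=-(2|S|)^{-1}\sum_{0\le k<k_1}T^ku$. We can take $N(\varepsilon)=k_1+16\kappa^{-2}$.
\end{proof}

\begin{lemma}\label{borel}
For every $\varepsilon>0$ and every Borel $u:K\to[0,1]$ there is a field $h$ with $\|h\|_\infty\le N(\varepsilon)+2N(\frac14)$ and $u\le\bar u+3\varepsilon+\partial h$.
\end{lemma}

\begin{proof}
Let $\CC^\uparrow$ consist of the limits of increasing sequences of $[0,1]$-valued elements of $\CC$. It is closed under countable suprema and under patching. We first prove a Vitali-Carath\'eodory property: for every $\eta>0$ there is $U\in\CC^\uparrow$ with $u\le U$ and $\bar U\le\bar u+\eta$.

This is clear for continuous $u$. By the monotone class theorem it suffices to show that the property passes to monotone limits. If $u_k\uparrow u$, take majorants $U_k$ with errors $\eta2^{-k}$ and let $U=\sup_kU_k$. Then $0\le U-u\le\sum_k(U_k-u_k)$, so $\bar U\le\bar u+\eta$. If $u_k\downarrow u$, take majorants $U_k$ with error $\eta/2$. Put $U=U_k$ on the block where $k$ is the first index with $\bar u_k\le\bar u+\eta/2$. This proves the property.

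Take such a $U$ for $\eta=\varepsilon$, and let $z_l\uparrow U$ with $z_l\in\CC$, $0\le z_l\le1$. By Lemma \ref{piece}, we can apply Lemma \ref{glue} to $\CC$ with $N=N(\frac14)$. Let $\delta_j\downarrow0$ be the resulting numbers. Let $l_j(y)$ be the least $l\ge j$ with $\bar z_l(y)\ge\bar U(y)-\delta_j$, and put $z_j'(y)=z_{l_j(y)}(y)$.

The functions $z_j'$ are obtained by patching, so they lie in $\CC$, and they increase to $U$. The differences $v_j=z_{j+1}'-z_j'\ge0$ satisfy $\bar v_j\le\delta_j$, hence $M(v_j)\le\delta_j$. Now
$$
u\le U=z_1'+\sum_jv_j,\qquad\sum_jv_j\le1,\qquad\overline{z_1'}\le\bar u+\varepsilon.
$$
Apply Lemma \ref{piece} to $z_1'$ and Lemma \ref{glue} to $(v_j)$, and add the two fields.
\end{proof}

We can now finish the proof of Theorem \ref{cob}. We may assume $\|d\|_\infty\le1$, and by hypothesis $\bar d=0$. Lemma \ref{borel}, applied to $(1\pm d)/2$ with $\varepsilon=\frac1{24}$, gives fields $h^+$ and $h^-$ with
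$$
\pm d\le\tfrac14+\partial h^\pm,\qquad\|h^\pm\|_\infty\le C_1:=2N(\tfrac1{24})+4N(\tfrac14).
$$

Let $m$ be in the unit ball of the dual lattice $B_b(K)^*$, with Jordan decomposition $m=m_+-m_-$. Write $(sm)(u)=m(u\circ s)$. The map $m\mapsto sm$ is a lattice automorphism, and $|a_+-b_+|+|a_--b_-|=|a-b|$ in any vector lattice. The norm is additive on positive functionals, so
$$
\|sm_+-m_+\|+\|sm_--m_-\|=\|sm-m\|.
$$
Consequently
\begin{align*}
m(d)&\le\tfrac14+m_+(\partial h^+)+m_-(\partial h^-)\\
&\le\tfrac14+C_1\sum_s\|sm-m\|=\tfrac14+\sup_{\|h\|_\infty\le C_1}m(\partial h).
\end{align*}
Apply Theorem \ref{minimax} to $m(\partial h-d)$, with $m$ in the weak$^*$ compact unit ball. We obtain a field $h^1$ with $\|h^1\|_\infty\le C_1$ and $\|d-\partial h^1\|_\infty\le\frac12$.

The remainder $d-\partial h^1$ is again annihilated by all invariant probability measures. By induction we find fields $h^k$ with
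$$
\|h^k\|_\infty\le2^{1-k}C_1,\qquad\|d-\partial(h^1+\dots+h^k)\|_\infty\le2^{-k}.
$$
Their sum $h$ satisfies $d=\partial h$ and $\|h\|_\infty\le2C_1$. The theorem holds with $C_0=2C_1$. \qed

\end{document}
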